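\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{conjecture}{Conjecture}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclarePairedDelimiter{\norm}{\|}{\|}
\DeclarePairedDelimiter{\inner}{\langle}{\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\var}{\mathbb{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\BM}{\mathcal{B}_M}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\Log}{\operatorname{Log}}
\renewcommand{\Re}{\mathfrak{Re}\,}
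\newcommand{\Levy}{L\'evy}
\newcommand{\LK}{L\'evy-Khintchine}
\newcommand{\LevyTower}{\textsf{L\'evy-Tower}}
\newcommand{\GroupTower}{\textsf{Group-Tower}}
\newcommand{\ResidueTower}{\textsf{Residue-Tower}}
\newcommand{\TaperedTower}{\textsf{Tapered-Tower}}

\title{Optimal Sketches for \LK{} Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $f:\R^d\to\CC$ be the characteristic exponent of a \Levy{} process. Pettie and Wang showed that the \emph{$f$-moment}
\[
f(\x)=\sum_{v\in[n]}f(\x(v))
\]
of a turnstile stream can be estimated to within $\epsilon|f(\x)|$ with $O(\epsilon^{-2}\log^2 n)$ bits, provided $|f(\x)|$ lies in a polynomial range. We determine the worst-case space complexity of this problem, and we save a logarithmic factor for a broad class of exponents. Let $d$ be fixed, let $\epsilon\ge n^{-1/2}$, and let the final entries be integers of magnitude at most $M$.
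\begin{itemize}
\item \emph{Every} exponent has a linear sketch of $O(\epsilon^{-2}\log(2+\epsilon^2n)\log M)$ bits. Nothing is assumed about the size of $f(\x)$, the error is only $\epsilon\,\Re f(\x)$, and an update changes five counters.
\item Real exponents that approach a stable exponent at infinity, at a mild rate, need only $O(\epsilon^{-2}\log(nM))$ bits. Examples come from jump diffusions and tempered stable processes, and include the pseudo-Huber and log-cosh losses.
\item The first bound is optimal in $\epsilon$, $n$ and $M$ simultaneously. A matching lower bound, valid for all one-pass algorithms, holds already for $1-\cos x$ and for $\log(1+|x|)$.
\end{itemize}
\end{abstract}

\section{Introduction}

Moment estimation in data streams began with the $F_2$ sketch of Alon, Matias, and Szegedy~\cite{AMS}. Indyk~\cite{Indyk} handled $F_p$ for all $p\in(0,2]$ using stable random variables, and Kane, Nelson, and Woodruff~\cite{KNW} found the optimal space for these moments. Pettie and Wang~\cite{PW} then observed that every \Levy{} process, stable or not, yields a sketch. Their general construction is larger than a stable sketch by a factor of $\log n$. In this paper we ask how much of that overhead is necessary.

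\begin{definition}[turnstile streams and linear sketches]
Let $G$ be an abelian group. A vector $\x\in G^n$, initially zero, receives operations of the following form.
\begin{itemize}
\item $\mathsf{Update}(v,y)$: add $y\in G$ to $\x(v)$.
\end{itemize}
A \emph{linear sketch} stores the image of $\x$ under a random group homomorphism. Such sketches are merged by addition.
\end{definition}

\begin{problem}[\LK{} moment estimation]\label{prob:main}
Let $f$ be the characteristic exponent of a \Levy{} process on $\R^d$, and let $\BM=\{-M,\ldots,M\}^d$ with $M\ge2$. Given a stream over $\Z^d$ whose final vector $\x$ lies in $\BM^n$, estimate $f(\x)=\sum_v f(\x(v))$ to within $\epsilon|f(\x)|$.
\end{problem}

We assume $n^{-1/2}\le\epsilon\le1$. For smaller $\epsilon$ one may store $\x$ itself. As in~\cite{PW,Wang}, hash functions come from a random oracle, and space means the size of the stored state. The prior work closest to ours is as follows.

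\begin{description}
\item[General exponents.] The \LevyTower{} of Pettie and Wang~\cite[Theorem~1]{PW} uses $O(\epsilon^{-2}\log n)$ words, or $O(\epsilon^{-2}\log^2n)$ bits, under the promise $|f(\x)|\in[1,\operatorname{poly}(n)]$. An update may change every word. Wang's \textsf{SymmetricPoissonTower}~\cite{Wang} uses $O(\epsilon^{-2}\log^2(nM/\epsilon))$ bits. It serves all real exponents on $\Z$ whose nonzero values, suitably normalized, are at least inverse polynomial.
\item[Stable exponents.] For $F_p$ with $p\in(0,2]$, $O(\epsilon^{-2}\log(nM))$ bits suffice~\cite{AMS,Indyk,KNW}. The same approach handles symmetric stable exponents on $\R^d$~\cite[Theorem~3]{PW}. It relies on exact self-similarity, which already fails for $\sqrt{1+x^2}-1$.
\item[Lower bounds.] Kane, Nelson, and Woodruff~\cite{KNW} proved an $\Omega(\epsilon^{-2}\log(\epsilon^2n))$ bound for $F_p$. For $F_0$ on streams of polynomial length, Woodruff and Yang~\cite{WY} obtained $\Omega(\epsilon^{-2}\log n\log\log n)$, building on Viola's analysis of multiparty addition~\cite{Viola}.
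\end{description}

\subsection{Counters and Characters}

Our upper bounds rest on one principle.
\begin{center}
\emph{A \LK{} moment can be decoded from sums of the input taken modulo\\ a small integer, if the decoder estimates covariances of characters as well as means.}
\end{center}

The \LK{} formula writes $f$ as a mixture of harmonics $1-e^{isx}$. Wang~\cite{Wang} estimates each harmonic moment from subsampled sums and integrates over $s$, adapting an idea of Cohen~\cite{Cohen}. We follow this plan. However, a sum stored modulo $q$ reveals only the frequencies in $(2\pi/q)\Z$. Rounding $s$ to this grid introduces a bias, which may exceed $f(\x)$ itself.

We estimate the bias too. Take $d=1$ and write $s=s_0+r$ with $s_0$ on the grid. Then
\begin{equation}\label{eq:split}
1-e^{isx}=(1-e^{is_0x})-(1-e^{is_0x})(1-e^{irx})+(1+irx-e^{irx})-irx .
\end{equation}
The last term is linear, so its moment can be maintained exactly. The two middle terms are products of functions that vanish at zero. We show that the moment of such a product can be estimated with error governed by the \emph{geometric mean} of the sizes of its factors. The rounding then costs about $\epsilon\sum_v\x(v)^2\int r^2\,\nu(ds)$, where $\nu$ is the \Levy{} measure. This is $O(\epsilon\,\Re f(\x))$ as soon as $q$ is a multiple of the integer $a\in[M]$ that minimizes $\Re f(a)/a^2$. A modulus $q\le5M$ therefore suffices.

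When $f$ is close to a stable exponent $g$ at infinity, we sketch $g$ by stable projections and split $f-g$ into periodic corrections of periods $2,4,8,\ldots$. Corrections with long periods are small, so they need few counters. This is the allocation principle of multilevel Monte Carlo~\cite{Giles}. It brings the average width of a correction counter down to $O(1)$ bits.

\subsection{New Results}

\begin{theorem}[\ResidueTower, Section~\ref{sec:residue}]\label{thm:all}
Let $f:\R^d\to\CC$ be any characteristic exponent. There is a linear sketch of
\[
O\bigl(\epsilon^{-2}\log(2+\epsilon^2n)\log M\bigr)
\]
bits that, for every $\x\in\BM^n$, returns with probability at least $99/100$ an estimate satisfying
\[
\bigl|\widehat{f(\x)}-f(\x)\bigr|\le\epsilon\,\Re f(\x).
\]
Each update changes five counters. The hidden constant depends only on $d$.
\end{theorem}

Since $x\mapsto f(\delta x)$ is again an exponent, Theorem~\ref{thm:all} covers real inputs on any grid $\delta\Z^d$. Remark~\ref{rem:real} treats unrounded inputs. Thus, in each fixed dimension, it strengthens Theorem~1 of~\cite{PW}. The range promise is gone, and $\Re f(\x)$ can be arbitrarily smaller than $|f(\x)|$. For $M\le\operatorname{poly}(n)$ the space is never asymptotically larger, and it is smaller whenever $M$ or $\epsilon^2n$ is $n^{o(1)}$.

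The next theorem saves a full logarithmic factor even when $M$ and $\epsilon^2n$ are both polynomial in $n$.

\begin{theorem}[\TaperedTower, Section~\ref{sec:taper}]\label{thm:stable}
Fix $p\in(0,2]$ and a symmetric $p$-stable exponent $g$ on $\R^d$ that is positive away from the origin. Fix a real exponent $f$ such that, as $|x|\to\infty$,
\[
f(x)=g(x)+O\bigl(|x|^p/\log^{\beta}|x|\bigr),\qquad\text{where }\beta=12(d+2)/p.
\]
Then a linear sketch of $O(\epsilon^{-2}\log(nM))$ bits solves Problem~\ref{prob:main} with probability at least $99/100$.
\end{theorem}

In particular, any remainder $O(|x|^{p'})$ with $p'<p$ is allowed. No such saving is possible for all exponents.

\begin{theorem}[lower bound, Section~\ref{sec:lower}]\label{thm:lower}
Let $f:\Z\to\R_+$ be one of the following.
\begin{enumerate}
\item[(i)] $f(x)=1-\cos x$, the exponent of the symmetric Poisson process.
\item[(ii)] A fixed function with $f(x)=\Theta(\log(1+|x|))$ on $\Z$, such as the exponent $\ln(1+x^2)$ of the symmetrized Gamma process.
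\item[(iii)] $f(x)=\varphi(M^{-1/4}x)$, where $\varphi\not\equiv0$ is the exponent of a fixed symmetric compound Poisson process. (This is the $\varphi$-moment of real inputs given to precision $M^{-1/4}$.)
\end{enumerate}
There are constants $M_0,\epsilon_0>0$ such that, for $M\ge M_0$ and $n^{-1/2}\le\epsilon\le\epsilon_0$, every one-pass algorithm that $(1\pm\epsilon)$-approximates $f(\x)$ with probability $2/3$ uses
\[
\Omega\bigl(\epsilon^{-2}\log(2+\epsilon^2n)\log M\bigr)
\]
bits. This holds with a random oracle, and for streams of at most $nM$ updates whose entries never leave $[-M,M]$.
\end{theorem}

Take $M=n^{\Theta(1)}$ and $n^{-0.49}\le\epsilon\le\epsilon_0$. In this regime Theorem~\ref{thm:stable} is optimal for each function it covers (Remark~\ref{rem:basic}). So for the tempered stable measures $\nu(ds)=e^{-|s|}|s|^{-1-p}\,ds$, the space complexity is
\[
\Theta(\epsilon^{-2}\log n)\ \text{ for fixed }0<p<2,\qquad\qquad\Theta(\epsilon^{-2}\log^2n)\ \text{ for }p=0 .
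\]

Our upper bounds have two limitations. Their constants grow with $d$, whereas the word count of the \LevyTower{} does not. Also, our decoders evaluate integrals determined by $f$, and we do not bound the cost of doing so.

\subsection{Organization}

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:group} analyzes the \GroupTower, which underlies both upper bounds. Sections~\ref{sec:residue}, \ref{sec:taper} and~\ref{sec:lower} prove Theorems~\ref{thm:all}, \ref{thm:stable} and~\ref{thm:lower}, respectively. Section~\ref{sec:conclusion} closes with a conjecture.

\section{Preliminaries: Exponents and Characters}\label{sec:prelim}

We write $a\lesssim b$ for $a=O(b)$. The constants are absolute in Section~\ref{sec:group}, depend on $d$ in Section~\ref{sec:residue}, and depend on $f$ and $g$ in Section~\ref{sec:taper}. The symbol $\log$ is the binary logarithm, and $\Log$ is the principal natural logarithm on $\CC$. For complex $Z$ let $\var Z=\E|Z-\E Z|^2$.

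We use the Efron--Stein inequality~\cite[Theorem~3.1]{BLM}: if $Z$ is a square-integrable function of independent variables $\omega_1,\ldots,\omega_n$, then $\var Z\le\sum_v\E\,\var(Z\mid(\omega_{v'})_{v'\ne v})$.

\subsection{Characteristic Exponents}

By the \LK{} theorem~\cite[Theorem~8.1]{Sato}, the characteristic exponents on $\R^d$ are exactly the functions
\begin{equation}\label{eq:LK}
f(x)=\tfrac12\inner{x,Ax}-i\inner{\gamma,x}+\int\bigl(1-e^{i\inner{s,x}}+i\inner{s,x}\mathbf 1\{|s|<1\}\bigr)\,\nu(ds),
\end{equation}
where $A$ is positive semidefinite, $\gamma\in\R^d$, and $\nu$ is a positive measure with $\int\min\{1,|s|^2\}\,\nu(ds)<\infty$. Hence
\begin{equation}\label{eq:real}
\Re f(x)=\tfrac12\inner{x,Ax}+\int(1-\cos\inner{s,x})\,\nu(ds).
\end{equation}
A real exponent is continuous, even and non-negative, and it satisfies $f(kx)\le k^2f(x)$ for integers $k$. A real exponent $g$ is \emph{symmetric $p$-stable} if $g(tx)=|t|^pg(x)$ for all real $t$.

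\subsection{Character Moments}

Fix an abelian group $G$ and $\x\in G^n$. A \emph{character} is a homomorphism $\chi$ from $G$ to the complex unit circle. Define
\[
\Psi(\chi)=\sum_v\bigl(1-\chi(\x(v))\bigr),\qquad
B(\chi,\chi')=\sum_v\bigl(1-\chi(\x(v))\bigr)\bigl(1-\chi'(\x(v))\bigr),
\]
and $\Phi(\chi)=\sum_v|1-\chi(\x(v))|^2=2\,\Re\Psi(\chi)$.

If $G$ is finite, every $u:G\to\CC$ has an expansion $u=\sum_\chi\hat u(\chi)\chi$, and we put
\[
\norm{u}_*=\sum_\chi|\hat u(\chi)|,\qquad\norm{u}_\x=\sum_\chi|\hat u(\chi)|\sqrt{\Phi(\chi)}.
\]
Any absolutely convergent expansion of $u$, even with repeated characters, gives upper bounds on these two quantities.

The triangle inequality gives $\sqrt{\Phi(\chi\chi')}\le\sqrt{\Phi(\chi)}+\sqrt{\Phi(\chi')}$. It follows that $\norm{uu'}_\x\le\norm u_\x\norm{u'}_*+\norm u_*\norm{u'}_\x$. So for an entire function $\varphi(t)=\sum_kc_kt^k$,
\begin{equation}\label{eq:chain}
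\norm{\varphi\circ u}_\x\le\norm u_\x\sum_{k\ge1}k|c_k|\,\norm u_*^{k-1}.
\end{equation}

\section{The \GroupTower}\label{sec:group}

\subsection{\GroupTower{} Sketches}

The layout is that of Flajolet and Martin's \textsf{PCSA}~\cite{FM}, with sums in place of bits. Wang~\cite{WangField} studied a variant over finite fields.

\begin{definition}[$(G,m)$-\GroupTower]
Let $m\ge4$ and $\rho_k=2^{-k}/m$. Let $L\ge0$ be the least integer with $n\rho_L\le10^{-3}$. A \emph{table} is an array of counters in $G$, indexed by $\{0,\ldots,L\}\times[m]$ and initially zero. Each $v\in[n]$ independently receives a uniform bucket $b(v)\in[m]$ and an independent level $k(v)\le L$, with $\pr(k(v)\ge k)=2^{-k}$ for $0\le k\le L$.
\begin{description}
\item[$\mathsf{Update}(v,y)$:] Add $y$ to counter $(k(v),b(v))$.
\end{description}
A $(G,m)$-\GroupTower{} consists of four independent tables. It has $O(m\log(2+n/m))$ counters.
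\end{definition}

In one table, let $C_{k,b}$ be the sum of the counters $(j,b)$ over $j\ge k$. Each $\x(v)$ is included in $C_{k,b}$ independently with probability $\rho_k$. For characters $\chi,\chi'$ define the empirical mean and covariance
\[
Z_k(\chi)=\frac1m\sum_b\chi(C_{k,b}),\qquad W_k=Z_k(\chi\chi')-Z_k(\chi)Z_k(\chi').
\]
Write $Z_k=Z_k(\chi)$, $z_v=1-\chi(\x(v))$, $\lambda_k=\rho_k\Phi(\chi)$, and
\[
\mu_k=\E Z_k=\prod_v(1-\rho_kz_v).
\]
Primed symbols refer to $\chi'$.

\begin{lemma}\label{lem:moments}
At every level, $1-\lambda_k\le|\mu_k|^2\le e^{-\lambda_k/2}$ and $\E(1-|Z_k|^2)\le\lambda_k$. Moreover,
\[
\var Z_k\le\frac{\lambda_k}m,\qquad
\var W_k\lesssim\frac{\lambda_k\lambda_k'+\lambda_k'}m,\qquad
\var Z_0\le\frac{\lambda_0^2}m,\qquad
\var W_0\lesssim\frac{\lambda_0\lambda_0'}m.
\]
\end{lemma}

\begin{proof}
We drop the subscript $k$. Since $2\,\Re z_v=|z_v|^2$, we have $|1-\rho z_v|^2=1-\rho(1-\rho)|z_v|^2$. Together with $\E|Z|^2\ge|\mu|^2$, this gives the first sentence.

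Fix $v$. Let $\alpha_b$ be the value of $\chi(C_b)$ with $v$ left out, and let $\alpha$ be the average of the $\alpha_b$. By the first sentence,
\[
\E\,\frac1m\sum_b|\alpha_b-\alpha|^2=\E(1-|\alpha|^2)\le\lambda,
\]
and likewise for $\chi'$. Placing $v$ in bucket $b$, which has probability $\rho$, changes $Z$ by $-z_v\alpha_b/m$. It changes $W$ by
\[
\frac1m\Bigl(-z_v\alpha_b(\alpha_b'-\alpha')-z_v'\alpha_b'(\alpha_b-\alpha)+\bigl(1-\tfrac1m\bigr)z_vz_v'\alpha_b\alpha_b'\Bigr).
\]
The mean squares of these changes are at most
\[
\frac\rho m|z_v|^2\qquad\text{and}\qquad\frac{3\rho}m\bigl(|z_v|^2\lambda'+|z_v'|^2\lambda+4|z_v'|^2\bigr).
\]
Summing over $v$ and applying Efron--Stein gives the first two variance bounds.

At level $0$, the index $v$ is always placed somewhere. We may therefore subtract from each change any quantity that does not depend on $b$. For $Z$, replace $\alpha_b$ by $\alpha_b-\alpha$, which gives mean square at most $\rho|z_v|^2\lambda/m$. In the last term for $W$, replace $\alpha_b\alpha_b'$ by $\alpha_b\alpha_b'-\alpha\alpha'$, whose modulus is at most $|\alpha_b-\alpha|+|\alpha_b'-\alpha'|$. The mean square becomes $O(\rho(|z_v|^2\lambda'+|z_v'|^2\lambda)/m)$. Summing over $v$ finishes the proof.
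\end{proof}

\subsection{Estimation of Character Moments}

Like the estimators in~\cite{KNW,PW,Wang}, ours take the logarithm of an empirical characteristic function. We bound their \emph{expected} error, so that any number of them can be combined without a union bound.

\begin{lemma}\label{lem:estimate}
For all characters $\chi,\chi'$, a $(G,m)$-\GroupTower{} yields estimates such that, for every $\x\in G^n$,
\[
\E\bigl|\widehat\Psi(\chi)-\Psi(\chi)\bigr|\lesssim\frac{\Phi(\chi)}{\sqrt m},\qquad
\E\bigl|\widehat B(\chi,\chi')-B(\chi,\chi')\bigr|\lesssim\sqrt{\frac{\Phi(\chi)\Phi(\chi')}m}.
\]
\end{lemma}

\begin{proof}
Let $T$ be the target, $\Psi(\chi)$ or $B(\chi,\chi')$. In the first case set $\chi'=\chi$. Put $\sigma=\sqrt{\Phi(\chi)\Phi(\chi')}$. The estimators below are symmetric in the two characters, so assume $\Phi(\chi)\ge\Phi(\chi')$. They return $0$ if $\Phi(\chi)=0$, so assume also $\Phi(\chi)>0$.

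Let $k_*$ be the least level with $\lambda_k\le1/100$. It exists because $\lambda_L\le4n\rho_L$. From the first three tables we will construct estimates $T_0,\ldots,T_L$ with
\begin{equation}\label{eq:levels}
\E|T_k-T|\lesssim\sigma\cdot
\begin{cases}
1&\text{if }k<k_*,\\
m^{-1/2}&\text{if }k=k_*=0,\\
(m\lambda_k)^{-1/2}&\text{if }k\ge\max\{k_*,1\}.
\end{cases}
\end{equation}

\emph{Choosing a level.} Using the fourth table, let $\kappa(\chi)$ be the least $k\le L$ such that $1-|Z_j(\chi)|^2\le0.002$ for all $k\le j<L$. We return $T_\kappa$, where $\kappa=\max\{\kappa(\chi),\kappa(\chi')\}$.

If $\kappa=k\ge1$, then the test failed at level $k-1$ for one of the characters. By Lemma~\ref{lem:moments} and Markov's inequality, $\pr(\kappa=k)\lesssim\lambda_k$.

If $\kappa<k_*$, then the test passed for $\chi$ at $j=k_*-1$. There $0.01<\lambda_j\le0.02$, so $1-|\mu_j|^2>0.004$ and hence $|Z_j-\mu_j|\ge0.001$. By Chebyshev's inequality, $\pr(\kappa<k_*)\lesssim1/m$.

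Since $\kappa$ is independent of the $T_k$, \eqref{eq:levels} gives
\[
\E|T_\kappa-T|\lesssim\sigma\Bigl(\frac1m+\frac1{\sqrt m}+\sum_{k\ge k_*}\sqrt{\lambda_k/m}\Bigr)\lesssim\frac\sigma{\sqrt m}.
\]
It remains to construct the $T_k$.

\emph{The target $B$.} Using a smooth cutoff, fix a bounded Lipschitz function $\Theta$ on $\CC^2$ such that $w\,\Theta(w,z)=\Log(1+w/z)$ whenever $|w|\le1/4$ and $1/2\le|z|\le1$. Set
\[
T_k=\rho_k^{-1}\,W_k\,\Theta(W_k,Z_kZ_k').
\]
Again drop the subscript on the right. Cauchy--Schwarz gives $|W|^2\le(1-|Z|^2)(1-|Z'|^2)$, so $\E|W|\le\sqrt{\lambda\lambda'}=\rho\sigma$. As $|B|\le\sigma$, the first case of \eqref{eq:levels} follows.

Now let $k\ge k_*$. The true covariance $w=\E Z(\chi\chi')-\mu\mu'$ satisfies $|w|\le\rho\sigma\le0.01$, and $|\mu\mu'|\ge0.99$. Since $1-\chi\chi'(\x(v))=z_v+z_v'-z_vz_v'$,
\[
1+\frac w{\mu\mu'}=\prod_v(1+t_v),\qquad t_v=\frac{\rho(1-\rho)z_vz_v'}{(1-\rho z_v)(1-\rho z_v')}.
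\]
Here $\sum_v|t_v|\le4\rho\sigma\le0.04$, and $\Log(1+t_v)=\rho z_vz_v'+O(\rho^2|z_vz_v'|)$. Therefore $w\,\Theta(w,\mu\mu')=\rho B+O(\rho^2\sigma)$. By the Lipschitz property,
\[
|T_k-B|\lesssim\rho\sigma+\rho^{-1}|W-w|+\sigma|ZZ'-\mu\mu'|.
\]
The first and third terms have expectation $O(\sigma/\sqrt m)$. For the second, note that $|\E W-w|\le\sqrt{\var Z\,\var Z'}\le\rho\sigma/m$. By Lemma~\ref{lem:moments}, $\sqrt{\var W}$ is $O(\rho\sigma/\sqrt m)$ if $k=0$. Otherwise it is $O(\sqrt{\lambda'/m})=O(\rho\sigma/\sqrt{m\lambda})$. This proves \eqref{eq:levels} for $B$.

\emph{The target $\Psi$.} The phase of $\mu_k$ may wind many times, so we follow it down from the top level. Let $\tilde Z_j$ be the median of the three copies of $Z_j$, taken separately in the real and imaginary parts. Call level $j$ \emph{bad} if $|\tilde Z_j-\mu_j|>0.01$. A bad level needs two deviant copies, so
\[
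\pr(j\text{ is bad})\lesssim(\lambda_j/m)^2,\qquad\text{while}\qquad\E|\tilde Z_j-\mu_j|^2\le3\var Z_j.
\]
Put $\tilde Z_{L+1}=1$. Let $D_j=\Log(\tilde Z_j/\tilde Z_{j+1}^2)$ if this ratio is defined and within $1/2$ of $1$, and let $D_j=0$ otherwise. Thus $|D_j|\le1$. Set
\[
T_k=-\sum_{j=k}^LD_j/\rho_j,\qquad T_{L+1}=0.
\]

Suppose that $k\ge k_*$ and no level $j\ge k$ is bad. Define $\Lambda_{L+1}=0$ and, for $k\le j\le L$,
\[
\Lambda_j=\sum_v\Log(1-\rho_jz_v)+\Log(\tilde Z_j/\mu_j).
\]
Then $e^{\Lambda_j}=\tilde Z_j$, and
\begin{equation}\label{eq:unwrap}
|\Lambda_j+\rho_j\Psi|\le\rho_j\lambda_j+2|\tilde Z_j-\mu_j|\le0.03 .
\end{equation}
The bound $0.03$ also holds for $j=L+1$, since $\rho_{L+1}|\Psi|\le n\rho_L$. Hence $|\Lambda_j-2\Lambda_{j+1}|\le0.09$, which forces $D_j=\Lambda_j-2\Lambda_{j+1}$. The sum telescopes to $T_k=-\Lambda_k/\rho_k$. By \eqref{eq:unwrap}, this event contributes $O(\sigma/m+\rho_k^{-1}\sqrt{\var Z_k})$ to the expected error, which is within \eqref{eq:levels}.

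Suppose instead that $j\ge k\ge k_*$ is the highest bad level. The preceding paragraph gives $|T_{j+1}-\Psi|\le0.03/\rho_{j+1}$, and $|T_k-T_{j+1}|\le2/\rho_j$ always. These events contribute $O(\sum_{j\ge k_*}(\lambda_j/m)^2/\rho_j)=O(\sigma/m^2)$.

Finally, if $k<k_*$, then $\lambda_{k_*}>1/200$, and so $|T_k-T_{k_*}|\le2/\rho_{k_*}\lesssim\sigma$. This proves \eqref{eq:levels} for $\Psi$.
\end{proof}

\begin{corollary}\label{cor:product}
Let $G$ be finite, and let $u,u':G\to\CC$ vanish at $0$. A $(G,m)$-\GroupTower{} estimates $\sum_vu(\x(v))\,u'(\x(v))$ with expected error $O(\norm u_\x\norm{u'}_\x/\sqrt m)$.
\end{corollary}

\begin{proof}
Since $u(0)=0$, we have $u=-\sum_\chi\hat u(\chi)(1-\chi)$, and likewise for $u'$. So the target equals $\sum_{\chi,\chi'}\hat u(\chi)\hat u'(\chi')B(\chi,\chi')$. Replace $B$ by $\widehat B$.
\end{proof}

\section{The \ResidueTower}\label{sec:residue}

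Write $f_0=\Re f$. We first choose coordinates adapted to $f_0$, using the maximum-determinant argument behind barycentric spanners~\cite{AK}.

\begin{lemma}\label{lem:basis}
There is a basis $a_1,\ldots,a_d\in\BM$ of $\R^d$ such that every $x=\sum_jc_ja_j\in\BM$ satisfies $c_j^2f_0(a_j)\le f_0(x)$ for all $j$.
\end{lemma}

\begin{proof}
For $\tau>0$, choose $a_1,\ldots,a_d\in\BM$ to maximize $|\det(a_1,\ldots,a_d)|/\prod_j\sqrt{f_0(a_j)+\tau}$. The maximum is positive, so this is a basis. Replacing $a_j$ by $x$ multiplies the determinant by $c_j$. Hence $c_j^2(f_0(a_j)+\tau)\le f_0(x)+\tau$. As $\BM$ is finite, one basis is a maximizer along a sequence $\tau\to0$.
\end{proof}

Let $D=|\det(a_1,\ldots,a_d)|$ and $H=d!\,M^d$. By Cramer's rule, $y_j(x)=Dc_j(x)$ is a linear form with integer coefficients, and $|y_j|\le H$ on $\BM$. Since $D\le H$, there is a multiple $q$ of $D$ in $[4H,5H]$.

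\begin{definition}[$(f,m)$-\ResidueTower]
The sketch consists of a $(\Z_q^d,m)$-\GroupTower{} and one extra counter in $\Z_{2nM+1}^d$.
\begin{description}
\item[$\mathsf{Update}(v,x)$:] Pass $(v,\,(y_1(x),\ldots,y_d(x))\bmod q)$ to the \GroupTower, and add $x$ to the extra counter.
\end{description}
\end{definition}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
We regard functions on $\Z_q^d$ as functions of $x$, through $y(x)\bmod q$. The extra counter determines $\sum_v\x(v)$, so the moment of every linear function is known exactly. Put $N_j=\sum_vy_j(\x(v))^2$. Summing Lemma~\ref{lem:basis} over $v$ gives
\begin{equation}\label{eq:Nj}
N_j\,f_0(a_j)/D^2\le f_0(\x).
\end{equation}

\emph{Periodic coordinates.} Fix a smooth $1$-periodic function $\phi$ with $\phi(t)=t$ for $|t|\le1/4$. The function $\ell_j=q\,\phi(y_j/q)$ is well defined on $\Z_q^d$ and equals $y_j$ on $\BM$. The character $e^{2\pi iky_j/q}$ has $\sqrt\Phi\le2\pi|k|\sqrt{N_j}/q$, and the Fourier coefficients of $\phi$ decay rapidly. Hence
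\begin{equation}\label{eq:ell}
\norm{\ell_j}_*\lesssim q,\qquad\norm{\ell_j}_\x\lesssim\sqrt{N_j}.
\end{equation}

\emph{The Gaussian part.} On $\BM$ we have $\inner{x,Ax}=D^{-2}\sum_{j,k}\inner{a_j,Aa_k}\ell_j\ell_k$. Also $|\inner{a_j,Aa_k}|\le2\sqrt{f_0(a_j)f_0(a_k)}$ by \eqref{eq:real}. By Corollary~\ref{cor:product}, \eqref{eq:Nj} and \eqref{eq:ell}, this moment is estimated with expected error $O(f_0(\x)/\sqrt m)$.

\emph{One harmonic.} Fix $s\in\R^d$ and let $\Psi_s=\sum_v(1-e^{i\inner{s,\x(v)}})$. Round each $\inner{s,a_j}/D$ to the nearest multiple $2\pi k_j/q$ of $2\pi/q$, and let $r_j$ be the remainder, so that $|r_j|\le\pi/q$. Define
\[
\chi_s=e^{2\pi i\sum_jk_jy_j/q},\qquad u=\sum_jr_j\ell_j,\qquad\eta(s)=\sum_j|r_j|\sqrt{N_j}.
\]
On $\BM$ we have $e^{i\inner{s,x}}=\chi_se^{iu}$. As in \eqref{eq:split},
\[
1-e^{i\inner{s,x}}=(1-\chi_s)-(1-\chi_s)(1-e^{iu})+u\,\varphi(u)-iu,
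\]
where $\varphi(t)=(1+it-e^{it})/t$ is entire and $\varphi(0)=0$.

By \eqref{eq:ell}, $\norm u_*\lesssim1$ and $\norm u_\x\lesssim\eta(s)$. By \eqref{eq:chain}, $\norm{1-e^{iu}}_\x$ and $\norm{\varphi(u)}_\x$ are also $O(\eta(s))$. Estimate the first term by Lemma~\ref{lem:estimate} and the next two by Corollary~\ref{cor:product}. The last term is linear on $\BM$, so its moment is known. The resulting estimate satisfies
\begin{equation}\label{eq:harmonic}
\E|\widehat\Psi_s-\Psi_s|\lesssim\frac{\Phi(\chi_s)+\eta(s)^2}{\sqrt m}\lesssim\frac{\Re\Psi_s+\eta(s)^2}{\sqrt m}.
\end{equation}
The second step uses $\sqrt{\Phi(\chi_s)}\le\sqrt{2\,\Re\Psi_s}+\eta(s)$, which follows from $|1-\chi_s|\le|1-e^{i\inner{s,x}}|+\sum_j|r_jy_j|$.

\emph{Integrating over $s$.} Because $D$ divides $q$, the rounding grid contains $(2\pi/D)\Z$. Therefore
\[
r_j^2\le D^{-2}\operatorname{dist}(\inner{s,a_j},2\pi\Z)^2\le5D^{-2}(1-\cos\inner{s,a_j}).
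\]
It follows that
\begin{align*}
\int\eta(s)^2\,\nu(ds)&\le d\sum_jN_j\int r_j^2\,\nu(ds)&&\text{(Cauchy--Schwarz)}\\
&\le5d\sum_jN_jf_0(a_j)/D^2&&\text{(by \eqref{eq:real})}\\
&\le5d^2f_0(\x).&&\text{(by \eqref{eq:Nj})}
\end{align*}
Also $\int\Re\Psi_s\,\nu(ds)\le f_0(\x)$. The estimate $\widehat\Psi_s$ is a Borel function of $s$, so Tonelli's theorem and \eqref{eq:harmonic} give
\[
\E\int|\widehat\Psi_s-\Psi_s|\,\nu(ds)\lesssim f_0(\x)/\sqrt m.
\]

Now sum \eqref{eq:LK} over $v$. Substitute $\widehat\Psi_s$ for $\Psi_s$, the estimate above for the Gaussian part, and the exact values for the linear terms. By the last display, the integral converges almost surely and the total expected error is $O(f_0(\x)/\sqrt m)$. Markov's inequality gives the stated guarantee for a suitable $m=\Theta(\epsilon^{-2})$.

Each tower counter has $O(\log q)=O(\log M)$ bits. The extra counter has $O(\log(nM))$ bits. This is within the bound because $\log n\le\log(2+\epsilon^2n)+2\log(1/\epsilon)$.
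\end{proof}

\begin{remark}[unrounded inputs]\label{rem:real}
If a word may hold a real number, use a $(\R^d,m)$-\GroupTower{} and the sum $\sum_v\x(v)$. Lemma~\ref{lem:estimate} then estimates each $\Psi_s$ directly, and an \textsf{AMS} sketch~\cite{AMS} with counters in $\R^d$ handles the Gaussian part. The same integration gives error $\epsilon\,\Re f(\x)$ for every $\x\in(\R^d)^n$, with $O(\epsilon^{-2}\log(2+\epsilon^2n))$ words. In this version $f$ may be chosen at query time.
\end{remark}

\section{The \TaperedTower}\label{sec:taper}

Let $f,g,p,\beta$ be as in Theorem~\ref{thm:stable}. Put $h=f-g$ and $F_p=\sum_v|\x(v)|^p$. If $f$ vanished at some $x\ne0$, it would vanish at all integer multiples of $x$, contrary to its growth. Hence $f(\x)$ and $g(\x)$ are both $\Theta(F_p)$ on integer inputs, and it suffices to achieve error $O(\epsilon F_p)$.

Fix a smooth $\psi:\R^d\to[0,1]$ that equals $1$ on $[-\frac14,\frac14]^d$ and is supported in $(-\frac12,\frac12)^d$. For $q=2^j$, let $h_j$ be the $q\Z^d$-periodic function that equals $h(x)\psi(x/q)$ on $[-\frac q2,\frac q2]^d$. On integer points $h_j$ is a function on $\Z_q^d$, and $h_0=0$.

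The hypothesis makes $h_j$ small pointwise. The \LK{} formula makes it smooth. Together, these facts make it small in the seminorm of Corollary~\ref{cor:product}.

\begin{lemma}\label{lem:small}
For $j\ge1$ and $q=2^j$, we have $\norm{h_j}_\x\lesssim j^{-3}q^{p/2}\sqrt{F_p}$.
\end{lemma}

\begin{proof}
For $k\in\Z^d$ let $\chi_k(x)=e^{2\pi i\inner{k,x}/q}$, and define the weight $\omega(\xi)=1+\min\{|\xi|,q\}$. For integer $x$,
\[
|1-\chi_k(x)|^2\lesssim\min\{1,|k||x|/q\}^p\le(\omega(k)|x|/q)^p.
\]
Therefore
\begin{equation}\label{eq:Phik}
\sqrt{\Phi(\chi_k)}\lesssim\omega(k)^{p/2}q^{-p/2}\sqrt{F_p}.
\end{equation}
For a function $u$ on $\R^d$, let $b_k(u)=\int u(y)\psi(y)e^{-2\pi i\inner{k,y}}\,dy$. Let $b_k$ denote this coefficient for $u(y)=q^{-p}h(qy)$. The hypothesis on $h$ gives $|b_k|\lesssim j^{-\beta}$. We claim that, uniformly in $q$,
\begin{equation}\label{eq:smooth}
\sum_k\omega(k)^{3p/4}|b_k|\lesssim1.
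\end{equation}

It is enough to prove this with $f$, and then $g$, in place of $h$. The two arguments are the same. The function $y\mapsto q^{-p}f(qy)$ is a real exponent, with Gaussian part $A'$ and \Levy{} measure $\nu'$, say. For $1\le r\le q$ it is $O(r^{-p})$ on the ball $|y|\le1/r$. The average of $1-\cos\inner{\xi,y}$ over this ball is $\Omega(\min\{1,|\xi|^2/r^2\})$. Averaging \eqref{eq:real} therefore gives
\[
\frac{\operatorname{tr}A'}{r^2}+\int\min\{1,|\xi|^2/r^2\}\,\nu'(d\xi)\lesssim r^{-p}.
\]
In particular $\nu'(|\xi|\ge r)\lesssim r^{-p}$. Taking $r=1$, and then summing over dyadic $r\le q$, we obtain
\begin{equation}\label{eq:nu}
\operatorname{tr}A'+\int_{|\xi|\le1}|\xi|^2\,\nu'(d\xi)+\int_{|\xi|>1}\omega(\xi)^{3p/4}\,\nu'(d\xi)\lesssim1.
\end{equation}
Next we bound $\sum_k\omega(k)^{3p/4}|b_k(u)|$ for each constituent $u$ of \eqref{eq:real}.
\begin{itemize}
\item For $u=\inner{y,A'y}$ the sum is $O(\operatorname{tr}A')$, because each fixed derivative of $u\psi$ has that size.
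\item For $u=1-\cos\inner{\xi,y}$ with $|\xi|\le1$ it is $O(|\xi|^2)$, for the same reason.
\item For $|\xi|>1$ it is $O(\omega(\xi)^{3p/4})$. Indeed, $b_k(e^{i\inner{\xi,\cdot}})$ decays faster than any power of $1+|k-\xi/2\pi|$, and $\omega(k)\le\omega(\xi)(1+|k-\xi/2\pi|)$.
\end{itemize}
Integrating these bounds and using \eqref{eq:nu} proves \eqref{eq:smooth}.

Thus $h_j=q^p\sum_kb_k\chi_k$ with absolute convergence. Split the sum at $|k|=Q$, where $Q=j^{12/p}$. Since $Q\lesssim q$ and $j^{-\beta}=Q^{-(d+2)}$,
\[
\sum_k\omega(k)^{p/2}|b_k|\lesssim Q^{d+1}j^{-\beta}+Q^{-p/4}\lesssim j^{-3}.
\]
Combining this with \eqref{eq:Phik} proves the lemma.
\end{proof}

\begin{definition}[\TaperedTower]
Let $I=\lceil\epsilon^{-1/\beta}\rceil$ and $m_j=4\lceil\epsilon^{-2}j^{-3}\rceil$. The sketch consists of a $(\Z_{2^j}^d,m_j)$-\GroupTower{} for each $j\in[I]$, together with $O(\epsilon^{-2})$ \emph{stable registers}. Each register has its own i.i.d.\ coefficients $X^{(v)}\in\R^d$ with characteristic function $e^{-g}$.
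\begin{description}
\item[$\mathsf{Update}(v,x)$:] Pass $(v,\,x\bmod2^j)$ to tower $j$ for each $j$, and add $\inner{X^{(v)},x}$ to each register.
\end{description}
\end{definition}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
On $\Z^d$ we have
\[
f=g+\sum_{j=1}^I(h_j-h_{j-1})+(h-h_I).
\]

\emph{The stable part} is handled as in~\cite{Indyk,PW}. A register has characteristic function $t\mapsto e^{-|t|^pg(\x)}$, so it is distributed as $g(\x)^{1/p}$ times a standard symmetric $p$-stable variable. The median of the absolute values gives $g(\x)$ to within $O(\epsilon F_p)$, with probability $0.999$. With probability $0.999$, all coefficients are at most $\operatorname{poly}(n)$. Round them to multiples of $1/\operatorname{poly}(nM)$. This changes each final register by at most $\epsilon$, whereas $g(\x)=\Omega(1)$ unless $\x=0$. Each register can then be stored, modulo a suitable integer, in $O(\log(nM))$ bits.

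\emph{The corrections.} Let $q=2^j$. Let $\zeta_j$ be the $q\Z^d$-periodic function that equals $1-\psi(4x/q)$ on $[-\frac q2,\frac q2]^d$. It vanishes at $0$. Its Fourier coefficients do not depend on $q$ and decay rapidly, so $\norm{\zeta_j}_\x\lesssim q^{-p/2}\sqrt{F_p}$ by \eqref{eq:Phik}.

Within $\ell_\infty$-distance $q/8$ of $q\Z^d$ we have $h_j=h_{j-1}$. Everywhere else $\zeta_j=1$. Hence
\[
h_j-h_{j-1}=(h_j-h_{j-1})\cdot\zeta_j .
\]
By Corollary~\ref{cor:product} and Lemma~\ref{lem:small}, tower $j$ estimates this moment with expected error
\[
O\bigl(j^{-3}F_p/\sqrt{m_j}\bigr)=O\bigl(\epsilon j^{-3/2}F_p\bigr).
\]
These errors sum to $O(\epsilon F_p)$.

\emph{The remainder} $h-h_I$ vanishes when $|x|_\infty\le2^I/4$. At every other integer point, both $|h(x)|$ and $|h_I(x)|$ are $O(I^{-\beta}|x|^p)=O(\epsilon|x|^p)$. We may therefore ignore it.

By Markov's inequality, the total error is $O(\epsilon f(\x))$ with probability $0.99$, and we rescale $\epsilon$ by a constant. Finally, $m_j=O(\epsilon^{-2}j^{-3})$ for $j\le I$, and a counter of tower $j$ has $dj$ bits. The towers together occupy $O(\sum_j\epsilon^{-2}j^{-2}\log(2n))=O(\epsilon^{-2}\log(2n))$ bits.
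\end{proof}

\begin{example}
Theorem~\ref{thm:stable} applies to the following exponents.
\begin{itemize}
\item The pseudo-Huber loss $\sqrt{1+|x|^2}-1$ and the loss $\ln\cosh x$. These belong to the normal inverse Gaussian and hyperbolic secant processes, and both equal $|x|+O(1)$.
\item Symmetric jump diffusions with $A$ nonsingular and $\int\min\{1,|s|^r\}\,\nu(ds)<\infty$ for some $r\in(0,2)$. The jumps contribute $O(|x|^r)$.
\item Tempered stable processes, with $\nu(ds)=e^{-|s|}|s|^{-1-p}\,ds$ and $0<p<2$. Since $1-e^{-|s|}\le|s|^{p/2}$, tempering changes the stable exponent by $O(|x|^{p/2})$.
\end{itemize}
The proof also covers the Huber loss, which equals $\int(1-\cos sx)\frac{\sin s}{\pi s^3}\,ds=|x|+O(1)$. This function is positive away from $0$, and it is a difference of two real exponents that are $O(|x|)$. So \eqref{eq:smooth} applies to each of them.
\end{example}

\section{Lower Bounds}\label{sec:lower}

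We feed the algorithm many rounds of random updates. If it has little memory, then it cannot distinguish a typical accumulated sum from a shift of that sum by some small integer. We then plant values that have almost the same distribution modulo every small integer, but different expected values of $f$.

The geometrically growing blocks below come from Kane, Nelson, and Woodruff~\cite{KNW}. The extraction of fair coins from high-entropy summands follows Viola~\cite{Viola} and Woodruff and Yang~\cite{WY}. In place of a reduction from gap-Hamming we use Lemma~\ref{lem:gap}, which is modeled on the reverse Poincar\'e inequality for Markov semigroups~\cite{BGL}.

\subsection{Two Facts About Shifts}

Write $\mathsf H$ for entropy, $\mathsf I$ for mutual information, and $\TV$ for the total variation distance between laws.

\begin{lemma}\label{lem:shift}
Let $R\ge2$, and let $Y_1,\ldots,Y_K\in\{0,\ldots,R-1\}$ be independent with $\sum_t\mathsf H(Y_t)\ge\frac34K\log R$. Let $\Sigma=\sum_tY_t$. Then some integer $1\le a<R$ satisfies $\TV(\Sigma,\Sigma+a)\le5R/\sqrt K$.
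\end{lemma}

\begin{proof}
At least half of the $Y_t$ have entropy at least $\frac12\log R$. None of these has an atom of mass $0.95$ or more, since its entropy would then be at most $0.29+0.05\log R$. So each has two values of mass at least $1/(20R)$. For some $a$, at least $K/(2R)$ of these pairs of values differ by exactly $a$.

Each such $Y_t$ can be generated so that, with probability $1/(10R)$, it is a fair choice between its two values. Let $X$ be the number of fair choices. Then $X$ is binomial with mean at least $K/(20R^2)$, so $\E(X+1)^{-1}\le20R^2/K$.

Given everything except the outcomes of the fair choices, $\Sigma$ is a translate of $a\cdot\mathrm{Binomial}(X,\frac12)$. Its distance from its shift by $a$ equals the largest binomial probability, which is at most $(X+1)^{-1/2}$. Now average and apply Jensen's inequality.
\end{proof}

Let $\xi^\theta\in\{0,\pm1\}^m$ have independent coordinates, each equal to $1$ and to $-1$ with probability $\theta/2$. Let $e_v$ be the $v$th unit vector.

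\begin{lemma}\label{lem:gap}
Let $N$ be a finitely supported random vector in $\Z^m$ or $\Z_2^m$, independent of the $\xi^\theta$, and let $J\in\Z$. For $\frac14\le\theta\le\theta'\le\frac34$,
\[
\TV\bigl(N+J\xi^\theta,\,N+J\xi^{\theta'}\bigr)\le2(\theta'-\theta)\Bigl(\sum_v\TV(N,N+Je_v)\Bigr)^{1/2}.
\]
\end{lemma}

\begin{proof}
Let $P$ be the mass function of $N$, and let $\phi$ be a test function with values in $[0,1]$. Fix $\theta\in[\frac14,\frac34]$, write $\xi=\xi^\theta$, and put
\[
\phi_v(y)=\E\bigl(\phi(y+J\xi)\mid\xi_v=0\bigr),\qquad D_v^\pm(y)=\phi_v(y\pm Je_v)-\phi_v(y).
\]
Fix $y$. The variable $\E(\phi(y+J\xi)\mid\xi_v)$ equals $\phi_v(y+J\xi_ve_v)$, so its variance is at least $\frac1{32}(D_v^+(y)^2+D_v^-(y)^2)$. By orthogonality, these variances sum over $v$ to at most $\var\phi(y+J\xi)\le\frac14$. Hence
\[
\sum_v\bigl(D_v^+(y)^2+D_v^-(y)^2\bigr)\le8.
\]
Since $D_v^-(y+Je_v)=-D_v^+(y)$,
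\[
\frac d{d\theta}\,\E\phi(N+J\xi^\theta)=\frac12\sum_{v,y}P(y)\bigl(D_v^+(y)+D_v^-(y)\bigr)=\frac12\sum_{v,y}\bigl(P(y)-P(y+Je_v)\bigr)D_v^+(y).
\]
By Cauchy--Schwarz, the absolute value of this derivative is at most
\[
\frac12\Bigl(\sum_{v,y}|P(y)-P(y+Je_v)|\Bigr)^{1/2}\Bigl(\sum_{v,y}\bigl(P(y)+P(y+Je_v)\bigr)D_v^+(y)^2\Bigr)^{1/2}.
\]
The first sum is $2\sum_v\TV(N,N+Je_v)$. The second is $\sum_yP(y)\sum_v(D_v^+(y)^2+D_v^-(y)^2)\le8$. Integrating over $\theta$ proves the lemma.
\end{proof}

\subsection{A Direct Sum}

\begin{lemma}\label{lem:direct}
Let $f:\Z\to\R_+$ satisfy $f(0)=0$ and $f\le F$ on $[-M,M]$, where $F>0$. Let $c\in(0,1]$ and $\delta=10^{-6}c^2$. Suppose that integers $R\ge2$ and $1\le J\le H$, and a random variable $U\in[H]$, satisfy the following.
\begin{enumerate}
\item[(A)] $\frac12\E\bigl(f(U+J)+f(U-J)\bigr)-\E f(U)\ge cF$.
\item[(B)] For every $1\le a<R$, the law of $U\bmod a$ is within total variation distance $\delta$ of uniform.
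\item[(C)] $M\ge\delta^{-3}R^3H^2$.
\end{enumerate}
Then, for $n^{-1/2}\le\epsilon\le\delta$, any one-pass algorithm that $(1\pm\epsilon)$-approximates $f(\x)$ with probability $2/3$ on the streams of Theorem~\ref{thm:lower} uses $\Omega(\delta\epsilon^{-2}\log(2+\epsilon^2n)\log R)$ bits.
\end{lemma}

\begin{proof}
Put
\[
m=\lfloor\epsilon^{-2}/8\rfloor,\qquad L=\lfloor\log(n/(4m))\rfloor,\qquad K=\lceil(15HR/\delta)^2\rceil.
\]
Then $L=\Omega(\log(2+\epsilon^2n))$, and $KR\le M$ by (C). Suppose for a contradiction that an algorithm uses $S\le\delta mL\log R$ bits.

\emph{The first $K$ rounds.} Form $L$ blocks of $2m$ \emph{cells} each. A cell of block $\ell\in[L]$ is a set of $2^\ell$ indices, which are always updated together. The cells are disjoint and use at most $4m2^L\le n$ indices. In round $t\in[K]$, add to each cell $v$ an independent uniform $Y_{t,v}\in\{0,\ldots,R-1\}$. Write $Y_v=(Y_{t,v})_t$ and $\Sigma_v=\sum_tY_{t,v}$.

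Let $\Pi$ consist of the algorithm's randomness and its states after each round. Then $\mathsf I(Y;\Pi)\le KS$. Fixing $\Pi$ constrains each round separately, so the rounds remain independent given $\Pi$. They stay independent if we also fix $Y_v$ for any set of cells.

\emph{Cells about which little is known.} Apply the chain rule from block $L$ downwards. It gives a block $\ell$ whose inputs have mutual information at most $KS/L$ with
\[
\Gamma=(\Pi,\ \text{the inputs to all blocks above }\ell).
\]
Order the cells of this block at random as $v_1,\ldots,v_{2m}$. Let $\iota_k$ be the average over orderings of $\mathsf I(Y_{v_k};\Gamma,Y_{v_1},\ldots,Y_{v_{k-1}})$. The $\iota_k$ are non-decreasing by symmetry. They sum to at most $KS/L$, since the $Y_v$ are independent. Hence $\iota_m\le KS/(mL)$, and some set $V$ of $m$ cells in block $\ell$ satisfies
\begin{equation}\label{eq:info}
\frac1m\sum_{v\in V}\mathsf I(Y_v;\Gamma,Y_{V\setminus v})\le\frac{KS}{mL}\le\delta K\log R.
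\end{equation}

Let $(U_v)_{v\in V}$ be fresh independent copies of $U$, and put $N=(U_v-\Sigma_v)_{v\in V}$. Choose $v\in V$ uniformly and condition on the value of $(\Gamma,Y_{V\setminus v})$. By \eqref{eq:info} and Markov's inequality, the conditional law of $Y_v$ meets the hypothesis of Lemma~\ref{lem:shift}, except with probability $4\delta$.

When it does, let $a$ be the resulting shift. By (B), the laws of $U$ and $U+J$ can be coupled so that they are congruent modulo $a$, except with probability $2\delta$. They always differ by at most $3H$. So the conditional distance between $N_v$ and $N_v+J$ is at most $2\delta+15HR/\sqrt K\le3\delta$. The other coordinates of $N$ are determined by $Y_{V\setminus v}$ and $U_{V\setminus v}$. By convexity of total variation,
\begin{equation}\label{eq:tv}
\E\sum_{v\in V}\TV(N,N+Je_v\mid\Gamma)\le7\delta m.
\end{equation}

\emph{The last round.} Let $\alpha=15/(c\sqrt m)\le\frac14$, and let $\theta$ be either $\frac12-\alpha$ or $\frac12+\alpha$. Subtract $\Sigma_v$ from every cell above block $\ell$. Add $N_v+J\xi_v^\theta$ to every cell $v\in V$, leaving it with the value $U_v+J\xi^\theta_v$. Leave all other cells alone. The stream has at most $(K+1)n\le nM$ updates, and its entries stay in $[-M,M]$.

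The output is a function of $\Gamma$ and $N+J\xi^\theta$. Apply Lemma~\ref{lem:gap} conditionally on $\Gamma$, and then use \eqref{eq:tv} and Jensen's inequality. The output laws for the two values of $\theta$ are at distance at most
\[
4\alpha\sqrt{7\delta m}=60\sqrt{7\delta}/c<0.2.
\]

On the other hand, $f(\x)$ is a sum of independent contributions, one from each cell in blocks $1,\ldots,\ell$. Put $\tau=\sqrt m\,2^\ell F$. Then $\var f(\x)\le\tau^2$, and $\epsilon f(\x)\le4\epsilon m2^\ell F\le2\tau$. By Chebyshev's inequality, the output is within $12\tau$ of $\E f(\x)$ with probability at least $2/3-1/100$. By (A), the two values of $\E f(\x)$ differ by at least $2\alpha m2^\ell cF=30\tau$. So the output laws are at distance more than $0.3$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In each case we verify (A)--(C) for large $M$, with $c$ constant and $R=M^{\Omega(1)}$.

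(i) Take $F=2$, $R=\lfloor M^{1/90}\rfloor$, $H=R^{43}$ and $J=1$, so that (C) holds. Let $\pr(U=u)$ be proportional to $1+\cos u$ on $[H]$.

Mahler~\cite{Mahler} proved that $|\pi-a/b|>b^{-42}$ for all integers $a$ and $b\ge2$. Consequently $|1-e^{ia}|=\Omega(a^{-41})$ for integers $a\ge1$. Summing a geometric series shows that each residue class modulo $a$ has total weight $H/a+O(a^{41})$. So $U\bmod a$ is within $O(1/R)$ of uniform for $a<R$, which gives (B).

Also $\E\cos U=\frac12+O(1/H)$. The left side of (A) equals $(1-\cos1)\,\E\cos U>0.2$, so $c=0.1$ works.

(ii) Suppose $c_1\log(1+|x|)\le f(x)\le c_2\log(1+|x|)$. Fix an integer $k\ge3$ with $c_1(k-1)\ge4c_2$. Take $R=\lfloor M^{1/(2k+4)}\rfloor$ and $J=H=R^k$, and let $U$ be uniform on $[R^2]$. Then (B) and (C) hold. Moreover $f(U\pm J)\ge4c_2\log R$ and $f(U)\le3c_2\log R$. Since $F=c_2\log(1+M)=O(\log R)$, (A) follows.

(iii) The function $\varphi$ is bounded, continuous and even. Take $F=\sup\varphi$, and fix $x_0>0$ with $\varphi(x_0)>0$. Take $R=\lfloor M^{1/10}\rfloor$ and $J=H=\lceil x_0M^{1/4}\rceil$, and let $U$ be uniform on $[R^2]$. Again (B) and (C) hold. Since $M^{-1/4}U\le M^{-1/20}$, the left side of (A) tends to $\varphi(x_0)$.
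\end{proof}

\begin{remark}[entries in $\{0,\pm1\}$]\label{rem:basic}
The $\Omega(\epsilon^{-2}\log(2+\epsilon^2n))$ bound of~\cite{KNW} applies to every even $f$ with $f(0)=0<f(1)$. It can also be read off from the proof of Lemma~\ref{lem:direct}. Take $K=1$, $R=2$, $c=1$, $F=f(1)$ and $N=Y_V\in\Z_2^m$. In the last round, subtract $(Y_v+\xi_v^\theta)\bmod2$ from each $v\in V$, leaving a value of magnitude $|\xi_v^\theta|$. If $S\le\delta^2mL$, then the first inequality of \eqref{eq:info} and Pinsker's inequality give \eqref{eq:tv} with $J=1$. The rest is unchanged.

This shows that Theorem~\ref{thm:stable} is optimal in the regime stated in the introduction. It also extends case (i) of Theorem~\ref{thm:lower} to all $M\ge2$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

In fixed dimension, and for $n^{-1/2}\le\epsilon\le\epsilon_0$, the worst-case space complexity of \LK{} moment estimation is
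\[
\Theta\bigl(\epsilon^{-2}\log(2+\epsilon^2n)\log M\bigr)\text{ bits}.
\]
The symmetric Poisson and Gamma processes attain this worst case. The asymptotically stable exponents of Theorem~\ref{thm:stable} need no more space than Indyk's sketch. The optimal dependence on $d$ remains open.

\subsection{Conjectures}

Theorems~\ref{thm:stable} and~\ref{thm:lower} do not classify every exponent. For instance, neither applies to growth like $|x|\log|x|$. We expect regular growth of positive index always to allow some saving.

\begin{conjecture}
Let $f$ be a real exponent on $\R$ that is regularly varying at infinity with index $p>0$. For $M=\operatorname{poly}(n)$, Problem~\ref{prob:main} can be solved with $o(\epsilon^{-2}\log^2n)$ bits.
\end{conjecture}

\end{document}
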